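# ON THE FINITE POPULATION CORRECTION IN KOLMOGOROV'S INEQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $n$ of $N$ values are sampled without replacement, the variance of the sum is reduced by the factor $1-f_n$, where $f_n=(n-1)/(N-1)$. We ask for the corresponding factor in Kolmogorov's maximal inequality. It can never be smaller than $1-\frac12f_n$. We prove that this factor is valid for every population when $n\le N/20$, and for every $n$ when the squared level is at most half the population's centered sum of squares.

For symmetric populations the same factor is proved at all levels when $n\le N/4+1$ or $n\ge N-1$, and up to a multiple $32/27$ for all $n$. For the complete path from an arbitrary population, the best constant is shown to lie between $1/2$ and $3/5$, whereas the bounds of Sen (1970) and Serfling (1974) give $1$ in the limit. The complete path is treated through the maximal correlation between nested samples. Validity of $1-\frac12f_n$ without any restriction remains open.

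*Key words and phrases.* Sampling without replacement, Kolmogorov inequality, Hájek–Rényi inequality, best constants, maximal correlation.

## 1. Introduction and key results

Let $X_1,\dots,X_N$ be the real numbers $x_1,\dots,x_N$, $N\ge2$, listed in uniformly random order. Put $S_k=\sum_1^kX_i$ and

$$\mu=N^{-1}\sum x_i,\qquad \sigma^2=N^{-1}\sum(x_i-\mu)^2,\qquad f_n=\frac{n-1}{N-1},$$

so that $\operatorname{Var}S_n=(1-f_n)n\sigma^2$. For $c>0$ we study

$$p_n(c)=P\Big[\max_{k\le n}|S_k-k\mu|\ge c\Big],\qquad p_n^{\pm}(c)=P\Big[\max_{k\le n}\pm(S_k-k\mu)\ge c\Big].$$

In the notation of Serfling (1974), $p_n(c)=Q_n(c/n)$. Let $K(n,N)$ be the least constant such that

$$p_n(c)\le K(n,N)\,n\sigma^2/c^2 \tag{1.1}$$

for all populations of size $N$ and all $c$. How does $K(n,N)$ depend on the sampling fraction?

Serfling's variance bounds for the running means $S_k/k$ cannot be improved (see Section 5), and the one for $k\ge n$ carries the full factor $1-f_n$. His bounds for the partial sums behave differently. His (1.5a) gives

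$$K(n,N)\le\frac{N}{n(N-1)}\sum_{k=1}^n\frac{N-k}{N-k+1}, \tag{1.2}$$

which tends to $1$ as $n\to\infty$ with $n/N\to f$. The companion bound of Sen (1970) tends to $2-f$. Thus neither shows any gain over independent sampling in the limit.

The inequality investigated here is

$$p_n(c)\le\big(1-\tfrac12f_n\big)\frac{n\sigma^2}{c^2}. \tag{1.3}$$

For all $n$ and $N$ it is an equality for the population $(c,-c,0,\dots,0)$. It is therefore best possible in each of the ranges below. The theorems of Section 2 have three main consequences.

**COROLLARY 1.1.** *Inequality (1.3) holds for every population if either*

*(a) $n\le N/20$, or*

*(b) $2c^2\le N\sigma^2$.*

*In particular, $K(n,N)=1-\frac12f_n$ whenever $n\le N/20$.*

Call a population *symmetric* if the list $(x_i-\mu)$ is a rearrangement of the list $(\mu-x_i)$. Wilcoxon scores, normal scores and the extremal population above are symmetric.

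**COROLLARY 1.2.** *Let the population be symmetric and let $c>0$. Then (1.3) holds if $n\le N/4+1$ or $n\ge N-1$. For the complete path,*

$$p_N^+(c)\le\frac{N\sigma^2}{4c^2},\qquad p_N(c)\le\frac{N\sigma^2}{2c^2}, \tag{1.4}$$

*and both constants are attained. For every $n$, (1.3) holds with its right side multiplied by $32/27$.*

**COROLLARY 1.3.** *For every population and every $c>0$,*

$$p_N(c)\le\frac35\,\frac{N\sigma^2}{c^2}. \tag{1.5}$$

*If $8c^2>N\sigma^2$, then also*

$$p_N^+(c)=p_N^-(c)\le\frac{2N\sigma^2}{8c^2-N\sigma^2}. \tag{1.6}$$

*For every $n$, (1.3) holds with its right side multiplied by $10/7$.*

We expect (1.3) to hold in all cases, but have not proved this.

Later work has taken two other directions. Bardenet and Maillard (2015), Greene and Wellner (2017), and Waudby-Smith and Ramdas (2020) develop exponential bounds, which involve the range of the population. For the complete path, Chobanyan and Salehi (2000) and Levental (2000) compare the maximum with Rademacher sums up to absolute constants, and Pozdnyakov and Steele (2012) bound its second moment by means of quadratic martingales. We know of no earlier result that brings the limit of $K(n,N)$ below $1$ at any sampling fraction.

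The general results are organized as follows. Theorem 2.1 uses a supermartingale closely related to the martingales of Pozdnyakov and Steele, and settles the levels in (b). Higher levels need further arguments. Theorem 2.2 treats them by separating the two most extreme values, and Theorem 2.3 by pairing opposite values. Theorem 2.4 conditions the crossing events on the *unordered* sample and follows the variance of the result. That argument is modeled on the Dirichlet principle for capacities of Markov chains; see Gaudillière and Landim (2014) for the nonreversible theory.

Sections 3 and 4 give applications. Section 5 discusses sharpness and the remaining cases.

## 2. General results

Throughout this section we take $\mu=0$ and $c=1$, and omit $c$ from the notation. Let $A_k$ be the set of labels of the first $k$ units drawn, and let $\mathcal F_k$ be generated by $A_1,\dots,A_k$. Stopping times refer to $(\mathcal F_k)$. Write

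$$T=\sum_1^Nx_i^2,\qquad R_k=\sum_{i\notin A_k}x_i^2,\qquad g_n=\frac nN\big(1-\tfrac12f_n\big)=\frac1N\sum_{k=1}^n(1-f_k).$$

Then (1.3) reads $p_n\le g_nT$, and $g_{N-1}=g_N=\frac12$. Let $\tau$ be the first $k$ with $|S_k|\ge1$, with $\tau=\infty$ if there is none.

We shall apply Serfling's forward martingale to several lists. Suppose a list of $M$ numbers has sum zero and sum of squares $T'$, and let $S'_j$ be its partial sums in random order. Then

$$Z_j=\frac{S_j'}{1-j/M},\quad 0\le j<M,\quad\text{is a martingale with}\quad EZ_j^2=\frac{M}{M-1}\,\frac{j}{M-j}\,T'. \tag{2.1}$$

"Doob's inequality" means $P[\max_{j\le m}|Y_j|\ge b]\le b^{-q}E|Y_m|^q$ for a martingale $Y$ and $q\ge1$.

Three lemmas are needed.

**LEMMA 2.1.** *For a stopping time $\rho\le n$,*

$$ES_\rho^2=E\sum_{0\le k<\rho}\frac{R_k-2S_k^2}{N-k}\le E[T-R_\rho]\le\frac nNT. \tag{2.2}$$

*In particular, $p_n\le nT/N$.*

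PROOF. Given $\mathcal F_k$, the next draw has mean $-S_k/(N-k)$ and second moment $R_k/(N-k)$. Hence

$$E[S_{k+1}^2\mid\mathcal F_k]=S_k^2+\frac{R_k-2S_k^2}{N-k}. \tag{2.3}$$

Summing gives the equality in (2.2). Discarding the terms $-2S_k^2$ leaves $E\sum_{k\le\rho}X_k^2=E[T-R_\rho]$, which is at most $nT/N$. For the last assertion take $\rho=\tau\wedge n$. □

**LEMMA 2.2.** *We have $p_N^+=p_N^-$ and $p_N\le 2T/(2+T)$.*

PROOF. Reversing the order of the draws replaces $S_k$ by $-S_{N-k}$, which proves the first claim.

Reversal also preserves the event $\{\tau<\infty\}$. On this event let $\lambda\ge\tau$ be the last $k$ with $|S_k|\ge1$. The reversed path first crosses at time $N-\lambda$, and the squares of its draws up to that time add to $R_\lambda$. Therefore

$$E[T-R_\tau;\tau<\infty]=E[R_\lambda;\tau<\infty]\le E[R_\tau;\tau<\infty],$$

so the left side is at most $\frac12Tp_N$. Now (2.2) with $\rho=\tau\wedge N$ gives $p_N\le\frac12Tp_N+T(1-p_N)$. □

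The next lemma is known. It is equivalent to the spectral gap of the Bernoulli–Laplace chain (Diaconis and Shahshahani (1987)), and is a finite population counterpart of the maximal correlation theorem of Dembo, Kagan and Shepp (2001). We include the standard proof. Put $r_k=k/(N-k)$.

**LEMMA 2.3.** *For $1\le k\le N-1$ and any function $\varphi$ of $A_{k-1}$,*

$$r_k\operatorname{Var}E[\varphi\mid A_k]\le r_{k-1}\operatorname{Var}\varphi. \tag{2.4}$$

PROOF. Use counting measure on the subsets of each size, and let $J\varphi(B)=\sum_{i\in B}\varphi(B\setminus\{i\})$. On functions of $j$-sets, a direct count gives $J^*J-JJ^*=(N-2j)I$. Both $J$ and $J^*$ preserve the property of having sum zero.

Let $\ell_j$ be the squared norm of $J$ on sum-zero functions of $j$-sets. Then $\ell_0=0$ and $\ell_j\le\ell_{j-1}+N-2j$, so $\ell_{k-1}\le(k-1)(N-k)$. Since $E[\varphi\mid A_k]=J\varphi/k$,

$$\operatorname{Var}E[\varphi\mid A_k]\le\frac{(k-1)(N-k)}{k^2}\,\frac{\binom N{k-1}}{\binom Nk}\operatorname{Var}\varphi=\frac{r_{k-1}}{r_k}\operatorname{Var}\varphi.\qquad□$$

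**THEOREM 2.1.** *For every stopping time $\rho\le n$,*

$$E\min\{S_\rho^2,\tfrac12T\}\le g_nT. \tag{2.5}$$

*If $T\le2$ and $n\le N-2$, then*

$$p_n\le g_nT+\tfrac12T(2-T)\frac nNf_n-E[S_n^2;\tau>n]. \tag{2.6}$$

PROOF. Inequality (2.5) is trivial for $n\ge N-1$. Let $n\le N-2$ and define

$$\kappa_k=\frac{(N-n)(N-n-1)}{(N-k)(N-k-1)},\qquad 0\le k\le n.$$

These numbers increase from $\kappa_0=1-2g_n$ to $\kappa_n=1$, and $\kappa_{k+1}-\kappa_k=2\kappa_{k+1}/(N-k)$. By (2.3),

$$E[\kappa_{k+1}S_{k+1}^2\mid\mathcal F_k]=\kappa_kS_k^2+\tfrac12(\kappa_{k+1}-\kappa_k)R_k.$$

Since $R_k\le T$, the sequence

$$B_k=\kappa_kS_k^2+\tfrac12(1-\kappa_k)T$$

is a supermartingale with $B_0=g_nT$. It satisfies $B_k\ge\min\{S_k^2,\frac12T\}$, and (2.5) follows.

For (2.6), stop at $\tau\wedge n$. On $\{\tau>n\}$ we have $B_n=S_n^2$. On $\{\tau\le n\}$ we have $B_\tau\ge1-(1-\frac12T)(1-\kappa_\tau)$. By Lemma 2.1,

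$$E[1-\kappa_\tau;\tau\le n]=\sum_{k=1}^{n-1}(\kappa_{k+1}-\kappa_k)p_k\le\frac TN\sum_{j=1}^n(1-\kappa_j)=\frac nNf_nT,$$

where the last step uses the telescoping sum $\sum_1^n\kappa_j=n(N-n)/(N-1)$. Inserting these facts in $EB_{\tau\wedge n}\le g_nT$ gives (2.6). □

**THEOREM 2.2.** *If $T<2$ and $N\ge20n$, then $p_n\le g_nT$.*

PROOF. For $n=1$ this is Chebyshev's inequality. So let $n\ge2$, whence $N\ge40$ and $f_n\le1/20$. Label the units so that $|x_1|\ge|x_2|\ge\cdots$, and put $\alpha=|x_1|$, $\beta=|x_2|$.

We shall delete either unit 1, or units 1 and 2, and center the remaining $M$ values. Denote the centered values by $y_i$, and let $T'$, $S_j'$, $Z_j$ refer to them, in the order in which they are drawn. This order is uniform and independent of the positions of the deleted units. Since $M\ge20n-2$, (2.1) gives

$$EZ_{n-1}^2\le\frac{(20n-2)(n-1)}{(20n-3)(19n-1)}\,T'\le\frac{T'}{19}. \tag{2.7}$$

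*Case 1: $\beta\le0.62$.* Changing all signs if necessary, take $x_1=\alpha$. Delete unit 1, so that $M=N-1$, $y_i=x_i+\alpha/M$ and $T'\le T-\alpha^2$. If $L$ is the position of unit 1, then for $k\le n$

$$S_k=S_k'-\alpha k/M\quad(k<L),\qquad S_k=(1-f_k)(\alpha+Z_{k-1})\quad(k\ge L).$$

Given $L=l\le n$, a crossing at a time in $[l,n]$ requires $\max_{j\le n-1}|\alpha+Z_j|\ge(1-f_l)^{-1}$. By Doob's inequality and (2.7), the probability of a crossing at a time in $[L,n]$ is therefore at most

$$\frac1N\sum_{l=1}^n(1-f_l)^2\Big(\alpha^2+\frac{T'}{19}\Big)\le g_n\Big(\alpha^2+\frac{T'}{19}\Big). \tag{2.8}$$

Put $u=n/M\le2/39$ and $\bar\alpha=\max(\alpha,1)$. A crossing at a time $k\le n$ with $k<L$ requires

$$|Z_k|\ge\frac{1-\alpha k/M}{1-k/M}\ge\frac{1-\bar\alpha u}{1-u}.$$

By Doob's inequality, the probability that this happens for some $k\le n$ is at most $(1-\bar\alpha u)^{-4}E(S_n')^4$.

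Theorem 4 of Hoeffding (1963) states that the expectation of a continuous convex function of the sample sum is no larger without replacement than with replacement. Hence

$$E(S_n')^4\le\frac nM\sum y_i^4+\frac{3n(n-1)}{M^2}T'^2\le uT'\Big(\max y_i^2+\frac{3T'}{20}\Big).$$

We have $|y_i|\le0.62+\alpha/39$. Consider the quantity $(1-\bar\alpha u)^{-4}(\max y_i^2+3T'/20)$.

- If $\alpha\le1$, then $T'<2$, and it is at most $1.235\,(0.417+0.3)<0.9$.
- If $1<\alpha<\sqrt2$, then $T'<1$, and it is at most $1.352\,(0.431+0.15)<0.9$.

Also $u\le(40/39)^2g_n$ and $0.9\,(40/39)^2<18/19$. So a crossing by time $n$ and before $L$ has probability at most $\frac{18}{19}g_nT'$. Adding (2.8) gives $p_n\le g_n(\alpha^2+T')\le g_nT$.

*Case 2: $\beta>0.62$.* Now take $x_2=\beta$, so that $x_1=\pm\alpha$. Delete both units. Then $M=N-2$, $T'\le T-\alpha^2-\beta^2$ and $\alpha+\beta\le\sqrt{2T}<2$. Define

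$$\gamma=\frac4{19},\qquad\eta=1-\beta-\frac{\alpha-\beta}{20},\qquad\delta=\frac{\gamma+\eta}2.$$

Since $1-s^2\le2(1-s)$ for all $s$,

$$0<2-\alpha^2-\beta^2\le4(1-\beta)-2(\alpha-\beta)\le4\eta.$$

With (2.7), this gives $\gamma\eta-EZ_{n-1}^2\ge(2-T)/19$.

Let $G$ be the event that $-\gamma<Z_j<\eta$ for all $j\le n-1$. Doob's inequality, applied to $Z_j+\frac12(\gamma-\eta)$ at level $\delta$, yields

$$P(G)\ge\frac{\gamma\eta-EZ_{n-1}^2}{\delta^2}\ge\frac{2-T}{19\,\delta^2}.$$

Let $F$ be the event that $2\in A_n$ and $1\notin A_n$. It is independent of $G$ and has probability $(n/N)(1-f_n)$. On $F$, for $k\le n$,

$$S_k=\beta\,1\{2\in A_k\}+Y_j,\qquad Y_j=(1-j/M)Z_j-(x_1+\beta)j/M,$$

where $j\le n-1$ is the number of other units in $A_k$. Since $j/M\le1/20$, on $G$ we have $-\gamma-0.1<Y_j<1-\beta$. Thus on $F\cap G$ we have $\tau>n$ and

$$S_n>\beta-\gamma-0.1>0.3>\delta,$$

the last inequality because $\eta<0.38$. It follows that

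$$E[S_n^2;\tau>n]\ge\frac nN\,\frac{1-f_n}{19}\,(2-T)\ge\frac nNf_n(2-T).$$

As $T<2$, the assertion now follows from (2.6). □

For symmetric populations and moderate sampling fractions, the truncation in (2.5) can be removed.

**THEOREM 2.3.** *If the population is symmetric and $n\le N/4+1$, then $ES_\rho^2\le g_nT$ for every stopping time $\rho\le n$.*

PROOF. For $R>0$ we have $(R-2S^2)_+\le(R-S^2)^2/R$. If $R_k=0$ then $S_k=0$, and we read the quotients below as zero. By (2.2),

$$ES_\rho^2\le\sum_{k=0}^{n-1}\frac{E[R_k-S_k^2]}{N-k}+\Sigma,\qquad \Sigma=\sum_{k=0}^{n-1}\frac{E[S_k^4/R_k-S_k^2]}{N-k}.$$

The first sum equals $g_nT$, so it suffices to show $\Sigma\le0$.

Arrange the nonzero units in pairs with values $\pm y_j$. Say that a set *splits* a pair if it contains exactly one of its units, and *misses* the pair if it contains neither. Let $V$ and $U$ be the sums of $y_j^2$ over the pairs split and missed by $A_k$. Then $R_k=V+2U$.

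Given which pairs are split and which are missed, $S_k$ is a sum of the split $y_j$ with independent symmetric signs. Hence the conditional expectation of $S_k^4/R_k-S_k^2$ is

$$\frac2{R_k}\Big(2\sum_{i<j,\ \text{both split}}y_i^2y_j^2-VU\Big).$$

Put $\omega_k=1/[(N-k)\binom Nk]$ and $R(A)=\sum_{l\notin A}x_l^2$. We obtain

$$\Sigma=2\sum_{i<j}y_i^2y_j^2\,(2\Sigma_{ij}'-\Sigma_{ij}''),$$

where $\Sigma'_{ij}$ and $\Sigma''_{ij}$ are sums of $\omega_{|A|}/R(A)$ over sets with $|A|<n$. In $\Sigma_{ij}'$ the set splits both pairs $i$ and $j$. In $\Sigma_{ij}''$ it splits one and misses the other.

Take a set $A$ of the first kind, of size $k\le n-1\le N/4$. Removing its unit from pair $i$, or its unit from pair $j$, gives two sets of the second kind. Each set of the second kind arises in this way from at most two sets $A$. Moreover $R(A)\ge y_i^2+y_j^2$, so

$$\frac{\omega_{k-1}}{\omega_k}=\frac{N-k}k\ge3,\qquad\frac1{R(A)+y_i^2}+\frac1{R(A)+y_j^2}\ge\frac4{3R(A)}.$$

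Summing over $A$ gives $2\Sigma_{ij}''\ge4\Sigma_{ij}'$. Hence $\Sigma\le0$. □

The last theorem is the one that reaches the complete path. Let $\tau_\pm$ be the first $k$ with $\pm S_k\ge1$. For $n\le N-1$ define

$$\pi_k=P[\tau_+=k]+P[\tau_-=k],\qquad b_k=p_k^+-p_k^-\quad(b_0=0),$$

$$\Pi=\sum_{k=1}^n\pi_k=p_n^++p_n^-,\qquad W=\sum_{k=1}^nr_k\pi_k,\qquad\Lambda=-\sum_{k=1}^nr_k(b_k^2-b_{k-1}^2),$$

$$T_n=\frac{nN}{(n+1)(N-1)}\,T,\qquad s_n=\frac{n+1}{N-n}.$$

Note that $T_{N-1}=T$, and that $\Lambda=0$ for a symmetric population.

**THEOREM 2.4.** *For every population and $1\le n\le N-1$,*

$$(\Pi+W)^2\le T_n\min\{2W+\Lambda,\ s_n\Pi\}. \tag{2.9}$$

PROOF. Define

$$H_k=E\big[1\{\tau_+\le k\}-1\{\tau_-\le k\}\mid A_k\big],\qquad D_k=E\big[1\{\tau_+=k\}-1\{\tau_-=k\}\mid A_k\big].$$

Then $H_0=0$, $|H_k|\le1$, $E|D_k|\le\pi_k$, $EH_k=b_k$ and $ED_k=b_k-b_{k-1}$. Consequently

$$2\operatorname{Cov}(H_k,D_k)\le2\pi_k-2b_k(b_k-b_{k-1})\le2\pi_k-(b_k^2-b_{k-1}^2).$$

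Given $A_{k-1}$, the order of the first $k-1$ draws is independent of $A_k$. Therefore $H_k-D_k=E[H_{k-1}\mid A_k]$, and Lemma 2.3 gives

$$r_k\operatorname{Var}H_k+r_k\operatorname{Var}D_k\le r_{k-1}\operatorname{Var}H_{k-1}+2r_k\operatorname{Cov}(H_k,D_k).$$

Summing over $k$ yields

$$r_n\operatorname{Var}H_n+\sum_{k=1}^nr_k\operatorname{Var}D_k\le2W+\Lambda. \tag{2.10}$$

Now apply (2.1) to the whole population. The martingale is $Z_k=(1+r_k)S_k$. It has mean zero and variance $\tilde Tr_k$, where $\tilde T=NT/(N-1)$. Since $Z_k$ is a function of $A_k$,

$$a_k:=E[D_kZ_k]\ge(1+r_k)\pi_k.$$

The martingale property then gives

$$a:=E[H_nZ_n]=\sum_{k=1}^na_k\ge\Pi+W.$$

By the Cauchy–Schwarz inequality,

$$a^2\le\tilde Tr_n\operatorname{Var}H_n,\qquad\frac{a^2}n\le\sum_{k=1}^na_k^2\le\tilde T\sum_{k=1}^nr_k\operatorname{Var}D_k. \tag{2.11}$$

Adding these and using (2.10), we get $a^2\le T_n(2W+\Lambda)$. Finally, $\operatorname{Var}H_n\le E|H_n|\le\Pi$ and $\tilde Tr_n=T_ns_n$. So the first part of (2.11) gives $a^2\le T_ns_n\Pi$. □

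PROOF OF COROLLARY 1.1. Condition (b) says that $T\ge2$. In that case (2.5) with $\rho=\tau\wedge n$ gives $p_n\le g_nT$. Theorem 2.2 supplies the rest of (a). □

PROOF OF COROLLARY 1.2. For $n\le N/4+1$, apply Theorem 2.3 with $\rho=\tau\wedge n$.

For the other assertions we may assume $n\le N-1$, because $S_N=0$ and $g_N=g_{N-1}$. We may also assume $\Pi>0$. Put $z=\Pi+W$. Since $\Lambda=0$, (2.9) gives

$$\Pi\le z-\frac{z^2}{2T_n}\le\frac{T_n}2. \tag{2.12}$$

Taking $n=N-1$ proves (1.4). Equality is verified in Section 5.

For general $n$, observe that $g_nT=T_n(n+1)(2N-n-1)/(2N^2)$. If $s_n>2$, then $2/3<(n+1)/N\le1$, and (2.12) gives $\Pi\le\frac98g_nT$.

If $s_n\le2$, then $z\le(T_ns_n\Pi)^{1/2}\le T_n$ by (2.9) and (2.12). The middle expression in (2.12) increases on $[0,T_n]$. Hence $\Pi\le(T_ns_n\Pi)^{1/2}-\frac12s_n\Pi$, that is, $\Pi\le T_ns_n/(1+\frac12s_n)^2$. Therefore

$$\frac{\Pi}{g_nT}\le\frac{8N^2(N-n)}{(2N-n+1)^2(2N-n-1)}\le\frac{8N^2(N-n)}{(2N-n)^3}\le\frac{32}{27}.$$

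The last step is the arithmetic–geometric mean inequality for $N/2$, $N/2$ and $N-n$. Since $p_n\le\Pi$, the proof is complete. □

PROOF OF COROLLARY 1.3. Take $n=N-1$ in Theorem 2.4 and write $p^+=p_N^+$, which we may assume positive. By Lemma 2.2, $\Pi=2p^+$ and $b_n=0$. Hence $|b_k|\le p^+$, and also $|b_k|=|b_n-b_k|\le\sum_{j>k}\pi_j$. Summation by parts gives

$$\Lambda=\sum_{k=0}^{n-1}(r_{k+1}-r_k)b_k^2\le p^+\sum_{k=0}^{n-1}(r_{k+1}-r_k)\sum_{j>k}\pi_j=p^+W.$$

Thus (2.9) yields

$$8p^+W\le(2p^++W)^2\le T(2+p^+)W.$$

Since $W>0$, we obtain $p^+\le2T/(8-T)$ for $T<8$, which is (1.6).

If $T\le4/3$, it follows that $p_N\le4T/(8-T)\le\frac35T$. If $T\ge4/3$, Lemma 2.2 gives $p_N\le2T/(2+T)\le\frac35T$. This proves (1.5).

Finally, let $n$ be arbitrary. For $n/N\le3/5$, Lemma 2.1 gives $p_n\le nT/N\le\frac{10}7g_nT$. For $n/N\ge3/5$ we have $g_n\ge21/50$, and (1.5) gives the same bound. □

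## 3. A Hájek–Rényi inequality

We return to general $\mu$ and $\sigma^2$. Theorems 2.1 and 2.3 apply to all stopping times, so they also handle increasing boundaries. Each term in the inequality of Hájek and Rényi (1955) then receives its own finite population correction.

**THEOREM 3.1.** *Let $0<c_1\le\cdots\le c_n$. Suppose either that $2c_n^2\le N\sigma^2$, or that the population is symmetric and $n\le N/4+1$. Then*

$$P\big[\,|S_k-k\mu|\ge c_k\text{ for some }k\le n\big]\le\sigma^2\sum_{k=1}^n\frac{1-f_k}{c_k^2}. \tag{3.1}$$

PROOF. Take $\mu=0$ and let $\rho$ be the first crossing time. Put $d_j=c_j^{-2}-c_{j+1}^{-2}\ge0$, with $c_{n+1}=\infty$. Let $\psi(s)=\min\{s^2,\frac12N\sigma^2\}$ under the first hypothesis, and $\psi(s)=s^2$ under the second. On $\{\rho\le n\}$,

$$\sum_{j=1}^nd_j\,\psi(S_{\rho\wedge j})\ge c_\rho^2\sum_{j=\rho}^nd_j=1.$$

By Theorem 2.1 or 2.3, the expectation of the left side is at most $N\sigma^2\sum_jd_jg_j$. Since $g_j=N^{-1}\sum_{k\le j}(1-f_k)$, this is the right side of (3.1). □

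For the same event, Serfling's (2.23b) has $N(N-k)/[(N-1)(N-k+1)]$ in place of $1-f_k$. That coefficient is close to $1$ unless $N-k$ is small.

## 4. Other applications

(i) *Cumulative sums of exchangeable data.* Let $Y_1,\dots,Y_N$ be exchangeable and almost surely not all equal. Conditioning on the unordered values and applying Corollary 1.3, we find for $z>8^{-1/2}$

$$P\left[\frac{\max_k\big|\sum_{i\le k}(Y_i-\bar Y)\big|}{\big(\sum_i(Y_i-\bar Y)^2\big)^{1/2}}\ge z\right]\le\min\Big\{\frac3{5z^2},\ \frac4{8z^2-1}\Big\}.$$

No moment or boundedness assumption is needed.

(ii) *Wilcoxon statistics with an unknown split point.* The ranks $1,\dots,N$ form a symmetric population, and $S_k$ is the Wilcoxon statistic for a split after observation $k$. By (1.4),

$$P\Big[\max_k\big(S_k-\tfrac12k(N+1)\big)\ge c\Big]\le\frac{N(N^2-1)}{48c^2}.$$

For even $N$, the constant $N(N^2-1)/48$ is smaller than the variance $N^2(N+1)/48$ of the single statistic $S_{N/2}$. In the far tail, exponential bounds remain preferable.

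## 5. Sharpness and open questions

Consider the population $(c,-c,0,\dots,0)$, for which $N\sigma^2=2c^2$. The level $c$ is reached by time $n$ exactly when the sample contains a nonzero unit. Hence

$$p_n(c)=1-\frac{(N-n)(N-n-1)}{N(N-1)}=\big(1-\tfrac12f_n\big)\frac{n\sigma^2}{c^2},$$

and also $p_N^+(c)=\frac12$. This gives equality in (1.3) and (1.4), and shows that the full correction $1-f_n$ fails for every $n\ge2$.

The same population gives equality in Serfling's bounds (1.6) and (1.7) for the running means, at $t=c$ and $t=c/n$ respectively. Among the probabilities in his Corollary 1.2, therefore, only $Q_n$ admits a better constant.

The symmetry assumption in Theorem 2.3 cannot be dropped. Take the population $(N-1,-1,\dots,-1)$ with $N\ge4$. Let $\rho=1$ if the large value is drawn first, and $\rho=2$ otherwise. Then

$$ES_\rho^2=2N-2-\frac3N>2N-3=g_2T.$$

So (1.3) cannot be obtained in general from the bound $ES_\rho^2\le g_nT$ for all stopping times, which would be the analogue of the classical proof.

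By Corollaries 1.1 and 1.3,

$$1-\tfrac12f_n\le K(n,N)\le\tfrac{10}7\big(1-\tfrac12f_n\big)$$

for all $n$ and $N$, with equality on the left when $n\le N/20$. We conjecture that equality on the left always holds. A counterexample would need both $n>N/20$ and $2c^2>N\sigma^2$.

For the complete path, the only obstacle in our proof is the term $\Lambda$ in Theorem 2.4, which measures the difference between the laws of the upper and lower crossing times. It would be of particular interest to decide whether (1.4) holds without symmetry.
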